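\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\allowdisplaybreaks

\begin{document}
\title{Treating Interference as Noise in Parallel Gaussian Interference Networks: An Additive Outer Bound and a Larger Regime of Sum-GDoF Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun and Jafar showed that treating interference as noise (TIN), separately on each sub-channel, achieves the sum generalized degrees of freedom (GDoF) of a $K$ user parallel Gaussian interference network if every sub-channel is invertible and satisfies the TIN condition of Geng et al. We replace both hypotheses by a \emph{cover condition}, which is computed from a parametric vertex cover of the cross links. For every $K\geq3$ it holds on an open set of strengths where the condition of Geng et al.\ fails, and it can halve the direct strength, in dB, required of all users but one. If every sub-channel satisfies it, separate TIN achieves the sum-capacity within a gap that depends only on the numbers of users and sub-channels, even when every transmitter has a message for every receiver. The proof rests on an outer bound that holds for arbitrary strengths and is additive over sub-channels. We also show that this bound is attained: for any sub-channel with rational strengths, joint coding meets the bound in a network, on more users, made of copies of that sub-channel and of sub-channels satisfying the cover condition. Hence, for rational strengths and an unrestricted number of users, the sub-channels on which TIN meets the bound form a maximal relabeling-invariant class for which separate TIN is always sum-GDoF optimal.
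\end{abstract}

\section{Introduction}

Power control with treating interference as noise (TIN) needs only point-to-point codes, so it is useful to know when nothing better is available. For two users, Etkin, Tse and Wang \cite{ETW} answered this question in terms of generalized degrees of freedom (GDoF). For $K$ users, Geng et al.\ \cite{Geng} proved that TIN achieves the GDoF region when each direct link is at least as strong, in dB, as the strongest incoming and strongest outgoing cross links of that user combined.

Parallel networks are harder. Interference overheard on one sub-channel can be cancelled on another, and joint coding can then outperform every separate scheme \cite{CJ,Sankar}. For two users, conditions under which separate TIN achieves the sum-capacity appear in \cite{Shang}. For $K$ users, the closest work is that of Sun and Jafar \cite{SJ}. Their main result (Theorem 5 of the arXiv version, with Theorem 4 as its deterministic counterpart) says that separate TIN is sum-GDoF optimal if each sub-channel satisfies the condition of Geng et al.\ together with an invertibility condition. They later extended it to weighted sums under a similar invertibility assumption \cite{SJ2}.

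Other regimes have been studied for a single sub-channel. Yi and Caire \cite{YC} recast TIN power control as the dual of an assignment problem and considered a class of partially connected networks. Chan, Wang and Jafar \cite{CWJ} obtained a larger regime when the transmitters know the channel only to finite precision, and X networks are treated in \cite{GSJ,GCS}. Such results do not transfer automatically to parallel networks: TIN can be sum-GDoF optimal on each sub-channel and suboptimal on their combination (Example \ref{ex:fail}). This leaves the following question. How far can the hypothesis on the individual sub-channels be weakened, if separate TIN is to remain sum-GDoF optimal however they are combined?

We answer it with a function $\Phi$ of the strengths of one sub-channel. The sum-GDoF of every parallel network is at most the sum of $\Phi$ over its sub-channels (Theorem \ref{thm:outer}). TIN achieves $\Phi$ under a cover condition, which for $K\geq 3$ is strictly weaker than the condition of Geng et al. This yields the conclusion of Sun and Jafar in a larger regime, with no invertibility assumption and with a constant gap (Theorem \ref{thm:main}). In the other direction, every sub-channel with rational strengths contributes its full value $\Phi$ to a suitable network, on more users, whose other sub-channels are copies of it or satisfy the cover condition (Theorem \ref{thm:attain}). So no rational sub-channel on which TIN falls short of $\Phi$ can be admitted. The three theorems also hold, for exact capacity, in the deterministic model of Avestimehr, Diggavi and Tse (ADT) \cite{ADT}.

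The converse averages a family of genie-aided bounds. Each of them reveals an upper part of the desired signal and an upper part of the interference, and the entropy terms cancel only after averaging. Several ingredients are borrowed. For $K=2$, $\Phi$ is the genie-aided bound of \cite{ETW}. Matchings and their dual labels entered the study of TIN in \cite{SJ,YC}. Nested minimizers of a parametric problem are standard in lattice optimization and the theory of principal partitions \cite{Topkis,Fujishige}. Our use of the chain rule follows the tensorization arguments for Brascamp--Lieb type inequalities \cite{LCCV,AJN}.

\section{System Model, Definitions, and Notation}

\subsection{Gaussian Interference Network Model}

There are $K\geq2$ users and $M$ real sub-channels. With the time index suppressed,
\[
Y_i^{[m]}=h_{ii}^{[m]}X_i^{[m]}+I_i^{[m]}+Z_i^{[m]},\qquad
I_i^{[m]}=\sum_{k\neq i}h_{ik}^{[m]}X_k^{[m]},
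\]
for $i\in[K]=\{1,\dots,K\}$ and $m\in[M]$. The noises are independent standard Gaussians, and the gains are fixed and known everywhere. Transmitter $k$ maps an independent uniform message $W_k$ to a codeword of length $n$ whose average power, summed over the sub-channels, is at most one. Achievable rates $R_k$ and the sum-capacity $C_\Sigma$ have their usual meaning. Logarithms are to base $2$.

\subsection{GDoF Framework}

Let $P>1$ be a nominal power and $Q=\sqrt P$. The strengths $\alpha_{ik}^{[m]}\geq 0$ are defined by $\max\{1,|h_{ik}^{[m]}|\}=Q^{\alpha_{ik}^{[m]}}$. For GDoF statements we take $h_{ik}^{[m]}=\sigma_{ik}^{[m]}Q^{\alpha_{ik}^{[m]}}$ with arbitrary fixed signs $\sigma_{ik}^{[m]}$, as in \cite{SJ}, and set $D_\Sigma=\limsup_{P\to\infty}C_\Sigma/\log Q$. The superscript is dropped when one sub-channel is discussed. A user is \emph{idle} on a sub-channel if its row and column of $\alpha$ are zero. With
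\[
r_i=\max_{k\neq i}\alpha_{ik},\qquad s_i=\max_{j\neq i}\alpha_{ji},
\]
the condition of Geng et al.\ reads
\begin{equation}\label{eq:geng}
\alpha_{ii}\geq r_i+s_i\qquad\text{for all }i\in[K].
\end{equation}

\subsection{ADT Deterministic Interference Network Model}

Here the strengths are integers. On each sub-channel Transmitter $k$ sends a bit $x_k(b)$ at each \emph{depth} $b\geq1$, and we set $x_k(b)=0$ for $b\leq0$. At each \emph{level} $\ell\geq1$, Receiver $i$ observes
\[
y_i(\ell)=\sum_{k}x_k(\alpha_{ik}-\ell+1)\pmod 2 .
\]
The terms with $k\neq i$ form the interference $I_i(\ell)$.

\subsection{Covers of the Cross Links}

Fix weights $\mu\in(0,1]^K$. All weights equal one unless they are mentioned.

\medskip\noindent{\bf Cover:} A cover of $\alpha$ is a pair $p,q\in\mathbb R_+^K$ with $p_k+q_i\geq\alpha_{ik}$ for all $i\neq k$. Thus, if each Transmitter $k$ backs off by $p_k$, the interference at Receiver $i$ has strength at most $q_i$.

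\medskip\noindent{\bf TIN Value:} The weighted sum-GDoF of Gaussian codebooks with power control and TIN is
\[
T(\alpha)=\max_{\text{covers}}\ \sum_i\mu_i(\alpha_{ii}-p_i-q_i)^+ .
\]
\emph{Separate TIN} applies this scheme on each sub-channel and obtains $\sum_mT(\alpha^{[m]})$.

\medskip\noindent{\bf Optimal Cover:} For $t>0$, a cover is $t$-optimal if it attains
\begin{equation}\label{eq:LP}
F(t)=\min_{\text{covers}}c_t(p,q),\qquad c_t(p,q)=\sum_i\mu_i(p_i+tq_i).
\end{equation}
We write $w(\alpha)=F(1)$. For unit weights, Egerv\'ary's theorem \cite{Schrijver} says that $w(\alpha)$ is the largest total strength of a matching of cross links. This is the weight of an optimal cyclic partition in \cite{SJ}.

\section{The Cover Condition}

Let $\Lambda$ be the finite set of ratios $\mu(A)/\mu(B)$, where $A,B\subseteq[K]$ are nonempty and $\mu(A)=\sum_{i\in A}\mu_i$. For unit weights, $\Lambda=\{j/k:j,k\in[K]\}$. The following lemma is proved in Section \ref{sec:pfcover}.

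\begin{lemma}\label{lem:cover}
\begin{enumerate}
\item[(a)] In a $t$-optimal cover, $p_k=\max_{i\neq k}(\alpha_{ik}-q_i)^+\leq s_k$ and $q_i=\max_{k\neq i}(\alpha_{ik}-p_k)^+\leq r_i$.
\item[(b)] If $(p,q)$ is $t$-optimal, $(p',q')$ is $t'$-optimal and $t<t'$, then $p\leq p'$ and $q\geq q'$.
\item[(c)] On each interval of $(0,\infty)\setminus\Lambda$ the $t$-optimal cover $(p(t),q(t))$ is unique and constant, and it remains optimal at the endpoints that lie in $\Lambda$. It equals $(0,r)$ on the first interval and $(s,0)$ on the last. It is integral if $\alpha$ is.
\item[(d)] $\displaystyle\int_0^1\sum_i\mu_iq_i(u)\,du=\int_0^1\sum_i\mu_ip_i(1/v)\,dv=w(\alpha)$.
\end{enumerate}
\end{lemma}

For all but finitely many $u\in(0,1)$ we can therefore define the step function
\[
\rho_i(u)=q_i(u)+p_i\!\left(\frac1{1-u}\right).
\]
The exceptional values of $u$ are ignored throughout. The \emph{cover bound} of $\alpha$ is
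\begin{align}
\Phi(\alpha)&=\sum_i\mu_i\int_0^1\max\{\alpha_{ii},\rho_i(u)\}\,du-w(\alpha)\label{eq:Phi1}\\
&=w(\alpha)+\sum_i\mu_i\int_0^1\big(\alpha_{ii}-\rho_i(u)\big)^+du,\label{eq:Phi2}
\end{align}
where the two forms agree by Lemma \ref{lem:cover}(d). We say that $\alpha$ satisfies the \emph{cover condition} if
\begin{equation}\label{eq:cond}
\alpha_{ii}\geq\rho_i(u)\qquad\text{for all }i\in[K],\ u\in(0,1),
\end{equation}
and that $\alpha$ is \emph{tight} if $T(\alpha)=\Phi(\alpha)$.

By Lemma \ref{lem:cover}(a), $\rho_i\leq r_i+s_i$, so (\ref{eq:geng}) implies (\ref{eq:cond}). For unit weights, (\ref{eq:cond}) is checked by solving (\ref{eq:LP}) at no more than $K^2+1$ values of $t$. Relabeling users or adding idle users changes neither $T$, $\Phi$ nor the validity of (\ref{eq:cond}). Transposing $\alpha$ replaces $(p(t),q(t))$ by $(q(1/t),p(1/t))$, and hence $\rho_i(u)$ by $\rho_i(1-u)$. So transposition also preserves $\Phi$ and (\ref{eq:cond}).

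For two users with unit weights, $\rho_i=\alpha_{12}+\alpha_{21}$ and the two conditions coincide. For more users they differ.

\begin{example}\label{ex:hub}
Take one hub and $N=K-1\geq2$ other users, called leaves. Cross links between the hub and a leaf have strength $1$ in both directions, and cross links between leaves have strength $\gamma\in[0,1)$. By uniqueness, all leaves have the same $(p_i(t),q_i(t))=(x,y)\in[0,1]^2$, with $x+y\geq\gamma$, and the hub has $(1-y,1-x)$. The cost is $1+t+(N-t)x+(Nt-1)y$, so
\[
\begin{array}{c|cccc}
t&(0,1/N)&(1/N,1)&(1,N)&(N,\infty)\\\hline
(x,y)&(0,1)&(0,\gamma)&(\gamma,0)&(1,0)
\end{array}
\]
The inequalities $u<1/N$ and $1/(1-u)>N$ cannot hold together. Hence (\ref{eq:cond}) asks for direct strength $2$ at the hub and $1+\gamma$ at each leaf, whereas (\ref{eq:geng}) asks for $2$ everywhere. At $\gamma=0$ the requirement on the leaves is halved. A larger reduction never occurs, because $\max_u\rho_i(u)\geq\max\{r_i,s_i\}$ by Lemma \ref{lem:cover}(c).
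\end{example}

{\it Remark:} The enlargement has nonempty interior. For $t\notin\Lambda$ the optimal cover is unique and locally bounded in $\alpha$, and $F(t)$ is continuous in $\alpha$, so the optimal cover is continuous in $\alpha$. Since $\Lambda$ does not depend on $\alpha$, $\max_u\rho_i(u)$ is continuous too. In Example \ref{ex:hub}, take $\gamma>0$, direct strengths in $(1+\gamma,2)$ at the leaves, and direct strength above $2$ at the hub. All nearby matrices then satisfy (\ref{eq:cond}) and violate (\ref{eq:geng}).

\section{Optimality of TIN for Parallel Interference Networks}

\subsection{An Additive Outer Bound}

The first result makes no assumption on the sub-channels. It is proved in Section \ref{sec:pfouter}.

\begin{theorem}\label{thm:outer}
There is a constant $c(K,M)$ such that, in every $K$ user Gaussian interference network with $M$ sub-channels and for all weights $\mu\in(0,1]^K$, every achievable rate tuple satisfies
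\[
\sum_i\mu_iR_i\leq\sum_{m=1}^M\Phi(\alpha^{[m]})\log Q+c(K,M).
\]
This remains true if each transmitter may use unit power on each sub-channel. In the ADT model, $\sum_i\mu_iR_i\leq\sum_m\Phi(\alpha^{[m]})$.
\end{theorem}

\subsection{Sum-Capacity and Sum-GDoF}

\begin{theorem}\label{thm:main}
If each sub-channel of a $K$ user parallel Gaussian interference network satisfies the cover condition (\ref{eq:cond}), then separate TIN achieves the sum-GDoF
\[
D_\Sigma=\sum_{m=1}^M\Big[\sum_{i=1}^K\alpha_{ii}^{[m]}-w(\alpha^{[m]})\Big],
\]
and it achieves the sum-capacity within a gap that depends only on $K$ and $M$. In the ADT model it achieves the sum-capacity exactly. The cover condition implies tightness, and the same conclusions hold, with $D_\Sigma=\sum_mT(\alpha^{[m]})$, whenever each sub-channel is tight.
\end{theorem}

\begin{proof}
On each sub-channel choose a cover that attains $T$, and give Transmitter $k$ the power $Q^{-2p_k}/M$. If $\alpha_{ii}>p_i+q_i$, the signal to interference plus noise ratio of user $i$ is at least $Q^{2(\alpha_{ii}-p_i-q_i)}/(M+K)$. The total rate is therefore at least
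\[
\sum_mT(\alpha^{[m]})\log Q-\tfrac12KM\log(M+K).
\]
In the ADT model, $T$ is attained by an integral cover, because it is a maximum of finitely many linear programs over the covers, whose constraint matrix is totally unimodular. Transmitter $k$ leaves its first $p_k$ depths empty and sends data on the next $(\alpha_{kk}-p_k-q_k)^+$, which achieves $T$ exactly.

Comparison with Theorem \ref{thm:outer} gives $T\leq\Phi$ in general, and proves the claims for tight sub-channels. Under (\ref{eq:cond}), formula (\ref{eq:Phi1}) and a $1$-optimal cover give $\Phi=\sum_i\alpha_{ii}-w\leq T$, so the sub-channel is tight.
\end{proof}

For instance, consider $M$ sub-channels as in Example \ref{ex:hub}, with direct strengths $2$ and $1+\gamma$, where the hub may be a different user on each. Since $w=2+(K-2)\gamma$, we get $D_\Sigma=M(K-1+\gamma)$ for all signs. On every sub-channel, $K-1$ users violate the hypothesis (\ref{eq:geng}) of \cite{SJ}.

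\medskip
{\it Remark:} The proof applies to any weighted sum for which the weighted version of (\ref{eq:cond}) holds. Condition (\ref{eq:geng}) implies that version for every $\mu$, so invertibility can also be dropped from the weighted result of \cite{SJ2}.

\medskip
Geng, Sun and Jafar \cite{GSJ} showed that, for one sub-channel satisfying (\ref{eq:geng}), additional messages do not increase the sum-GDoF. Additivity extends this to our setting by a short reduction.

\begin{corollary}\label{cor:X}
Suppose that each Transmitter $k$ of a parallel Gaussian network has an independent message $W_{ik}$ for each Receiver $i$. If each sub-channel is tight, in particular if each satisfies (\ref{eq:cond}), then separate TIN with the messages $W_{ii}$ alone achieves the sum-capacity within a gap that depends only on $K$ and $M$.
\end{corollary}

\begin{proof}
Let the rates $R_{ik}$ be achievable. For each $i\neq k$, append a sub-channel with unit power constraints, $h_{ii}=h_{kk}=h_{ik}=2^{R_{ik}}$, and all other gains zero. It satisfies (\ref{eq:geng}) and has $\Phi\log Q=R_{ik}$. On it, Transmitter $k$ sends $W_{ik}$ to Receiver $k$, and Transmitter $i$ sends a new message of rate $R_{ik}$. Receiver $i$ has decoded $W_{ik}$ from the original sub-channels, so it can remove the interference and decode the new message.

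Every message now reaches the receiver paired with its transmitter. Theorem \ref{thm:outer}, applied to the enlarged interference network, gives
\[
\sum_{i,k}R_{ik}+\sum_{i\neq k}R_{ik}\leq\sum_m\Phi(\alpha^{[m]})\log Q+\sum_{i\neq k}R_{ik}+c(K,M+K^2-K).
\]
Cancel the common term and use the TIN rate from the proof of Theorem \ref{thm:main}.
\end{proof}

\subsection{Maximality}

One might hope that it suffices for TIN to be sum-GDoF optimal on each sub-channel alone. The next example shows that it does not, and that $\Phi$ accounts for the difference.

\begin{example}\label{ex:fail}
Let $K=3$ and $M=2$. On both sub-channels $\alpha_{13}=\alpha_{23}=1$ and the other cross strengths are zero. The direct strengths are $(1,0,1)$ on the first and $(0,1,1)$ on the second. Each sub-channel alone reduces to a Z channel with sum-GDoF $1$, which TIN achieves. Here $w=1$, $\rho_3=1$, and $\rho_1=\rho_2$ is the indicator of $u<1/2$, so $\Phi=3/2$. Let Transmitter 3 send the same codeword on both sub-channels. Receivers 1 and 2 each decode it on one sub-channel and cancel it on the other. This achieves $D_\Sigma=3=2\Phi$.
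\end{example}

With suitable companion sub-channels, the same can be done for every rational matrix. The construction is given in Section \ref{sec:pfattain}.

\begin{theorem}\label{thm:attain}
Let $\alpha$ be any $K\times K$ strength matrix with rational entries, equipped with any signs, and let $L=K!$. There is a parallel Gaussian network, on a larger set of users, with the following properties.
\begin{enumerate}
\item[(a)] $L$ of its sub-channels are copies of $\alpha$, relabeled and padded with idle users.
\item[(b)] All its other sub-channels satisfy the cover condition.
\item[(c)] Its sum-GDoF equals $\sum_m\Phi(\alpha^{[m]})$, which exceeds that of separate TIN by $L(\Phi(\alpha)-T(\alpha))$.
\end{enumerate}
For integral $\alpha$, the same holds for the sum-capacity in the ADT model.
\end{theorem}

\begin{corollary}\label{cor:max}
Let $\mathcal F$ be a class of rational strength matrices of all sizes. Suppose that it is closed under relabeling and under adding idle users, and that it contains every rational matrix satisfying (\ref{eq:cond}). Then separate TIN is sum-GDoF optimal in all parallel networks with sub-channels in $\mathcal F$ if and only if every member of $\mathcal F$ is tight.
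\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{thm:main}. For necessity, apply Theorem \ref{thm:attain} to a member that is not tight. All the sub-channels in that construction are rational, and so belong to $\mathcal F$.
\end{proof}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:cover}}\label{sec:pfcover}

Part (a) holds because every variable has a positive cost.

For (b), let $\wedge$ and $\vee$ denote the componentwise minimum and maximum. Both $(p\wedge p',q\vee q')$ and $(p\vee p',q\wedge q')$ are covers, and
\[
c_t(p\wedge p',q\vee q')+c_{t'}(p\vee p',q\wedge q')=F(t)+F(t')-(t'-t)\sum_i\mu_i(q_i'-q_i)^+ .
\]
The left side is at least $F(t)+F(t')$, so $q'\leq q$. Then $p\leq p'$ by (a).

For (c), the minimum in (\ref{eq:LP}) is attained at one of finitely many vertices, so $F$ is concave and piecewise linear. Inside a linear piece, every optimal cover has $\sum_i\mu_iq_i$ equal to the slope. By (b) and (a), these covers all coincide. The common cover is a vertex, so it is integral for integral $\alpha$ by total unimodularity. It is optimal at the ends of the piece by continuity.

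Let $\lambda$ be a breakpoint, with the covers $(p,q)$ to its left and $(p',q')$ to its right. Put $A=\{k:p_k<p_k'\}$ and $B=\{i:q_i>q_i'\}$. The set $B$ is nonempty because the slopes differ. For small $\epsilon>0$, the pairs
\[
\big((p+\epsilon)\wedge p',\,(q-\epsilon)\vee q'\big)\quad\text{and}\quad\big((p'-\epsilon)\vee p,\,(q'+\epsilon)\wedge q\big)
\]
are covers, with costs $F(\lambda)\pm\epsilon(\mu(A)-\lambda\mu(B))$. Hence $\mu(A)=\lambda\mu(B)$, and $\lambda\in\Lambda$. Since $(0,r)$ and $(s,0)$ are covers, $F(t)\leq\min\{t\sum_i\mu_ir_i,\sum_i\mu_is_i\}$. This forces $p=0$ on the first piece and $q=0$ on the last, and (a) determines the remaining coordinates.

For (d), the functions $F(u)$ and $vF(1/v)$ are continuous and piecewise linear, tend to $0$ at $0$, and equal $w$ at $1$. Their derivatives are the two integrands. \qed

\subsection{Proof of Theorem \ref{thm:outer}}\label{sec:pfouter}

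Fix a code of length $n$. All signals below are sequences of length $n$. In the Gaussian model, $O(n)$ denotes a term bounded by $n$ times a constant that depends only on $K$ and $M$. In the ADT model, read every $O(n)$ as zero and $\log Q$ as one. We write $A\preceq B$ if $H(A|B)=O(n)$, and $W_{-k}$ for all messages other than $W_k$. We use the standard fact that an integer sequence with bounded average second moment has entropy $O(n)$.

\paragraph{Genie signals.} For a cover $(p,q)$ of a sub-channel, define
\[
S_k=\lfloor Q^{p_k}X_k\rfloor,\qquad V_i=\lfloor Q^{-q_i}I_i\rfloor .
\]
In the ADT model, $S_k$ consists of the first $p_k$ depths of the input, and $V_i$ of the interference levels above $q_i$. These signals have the following properties.
\begin{enumerate}
\item[(P1)] $V_i\preceq(S_1,\dots,S_K)$.
\item[(P2)] If $i\neq k$ and $p_k+q_i=\alpha_{ik}>0$, then $S_k\preceq(V_i,W_{-k})$.
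\item[(P3)] If $V_i'$ is formed with $q_i'\leq q_i$, then $V_i\preceq V_i'$.
\item[(P4)] If $p_k=0$, then $H(S_k)=O(n)$.
\end{enumerate}
They are immediate in the ADT model. In the Gaussian model,
\[
Q^{-q_i}I_i=\sum_{k\neq i}\big(h_{ik}Q^{-q_i-p_k}\big)\,Q^{p_k}X_k .
\]
Each coefficient in parentheses has modulus at most one, with equality for the pair in (P2). So in (P1) and (P2) the right side confines each symbol of the left side to at most $K+1$ values. The same is clear for (P3), and (P4) follows from the power constraint.

For $t\notin\Lambda$, form these signals on every sub-channel from its own $t$-optimal cover. Let $\mathbf S_k(t)$ and $\mathbf V_i(t)$ collect them over the $M$ sub-channels, and put
\[
G(t)=\sum_k\mu_kH(\mathbf S_k(t)),\qquad J(t)=\sum_i\mu_iH(\mathbf V_i(t)).
\]
Both are step functions. Let $\Delta G_\lambda$ and $\Delta J_\lambda$ be their jumps at $\lambda\in\Lambda$.

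\begin{lemma}\label{lem:jump}
For every $\lambda\in\Lambda$, $\ \Delta G_\lambda\leq\lambda\,\Delta J_\lambda+(1+\lambda)O(n)$.
\end{lemma}

\begin{proof}
Unprimed and primed quantities refer to the intervals just left and just right of $\lambda$. Define
\[
U_k^{[m]}=\big(\mathbf S_k,S_k'^{[1]},\dots,S_k'^{[m-1]}\big),\qquad
U^{[m]}=\big(U_1^{[m]},\dots,U_K^{[m]}\big),\qquad
\eta_k^{[m]}=H\big(S_k'^{[m]}\,\big|\,U_k^{[m]}\big).
\]
Note that $U_k^{[m]}$ is a function of $W_k$. By the chain rule,
\begin{equation}\label{eq:dG}
H(\mathbf S_k')-H(\mathbf S_k)\leq H(\mathbf S_k'|\mathbf S_k)=\sum_m\eta_k^{[m]}.
\end{equation}
By (P3) and the chain rule, and then by (P1) and the inequality $H(A|B)\geq H(A|C)-H(B|C)$,
\begin{align}
H(\mathbf V_i')-H(\mathbf V_i)&\geq\sum_mH\big(V_i'^{[m]}\,\big|\,\mathbf V_i,V_i'^{[1]},\dots,V_i'^{[m-1]}\big)-O(n)\notag\\
&\geq\sum_mH\big(V_i'^{[m]}\,\big|\,U^{[m]}\big)-O(n).\label{eq:dJ}
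\end{align}

Now fix $m$ and drop it from the notation. The dual of (\ref{eq:LP}) at $t=\lambda$ maximizes $\sum_{i\neq k}f_{ik}\alpha_{ik}$ subject to
\[
f_{ik}\geq0,\qquad\sum_{i\neq k}f_{ik}\leq\mu_k\ \text{ for each }k,\qquad\sum_{k\neq i}f_{ik}\leq\lambda\mu_i\ \text{ for each }i.
\]
Let $f$ be an optimal solution. The cover $(p',q')$ is $\lambda$-optimal. If $p_k'>0$, complementary slackness gives $\sum_if_{ik}=\mu_k$, and also $p_k'+q_i'=\alpha_{ik}$ whenever $f_{ik}>0$. For such a pair $(i,k)$, (P2) and the independence of the messages yield
\[
H(V_i'|U)\geq H(V_i'|U_k,W_{-k})\geq H(S_k'|U_k,W_{-k})-O(n)=\eta_k-O(n).
\]
If $p_k'=0$, then $p_k=0$ too, so $S_k'=S_k$ and $\eta_k=0$. Therefore
\[
\lambda\sum_i\mu_iH(V_i'|U)\geq\sum_{k:\,p_k'>0}\ \sum_{i\neq k}f_{ik}H(V_i'|U)\geq\sum_k\mu_k\eta_k-O(n).
\]
Sum over $m$ and combine with (\ref{eq:dG}) and (\ref{eq:dJ}).
\end{proof}

The dual solution $f$ is chosen anew on each sub-channel, and each input is recovered with all other messages given. This is why no invertibility assumption arises.

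\paragraph{A family of rate bounds.} Let $\mathbf Y_i,\mathbf I_i,\mathbf Z_i$ collect all sub-channels, and let $\mathbf V_i(\infty)$ be the value of $\mathbf V_i(t)$ on the last interval, where $q=0$. We claim that for $t,u\notin\Lambda$,
\begin{equation}\label{eq:rate}
I(W_i;\mathbf Y_i)\leq H(\mathbf S_i(t))+H(\mathbf V_i(u))-H(\mathbf V_i(\infty))+n\log Q\sum_m\delta_i^{[m]}+O(n),
\end{equation}
where $\delta_i=\max\{\alpha_{ii}-p_i(t),\,q_i(u)\}\geq0$ on each sub-channel.

In the ADT model, $S_i(t)$ and $V_i(u)$ determine all output levels above $\delta_i$, and $H(\mathbf Y_i|W_i)=H(\mathbf V_i(\infty))$. This proves (\ref{eq:rate}). In the Gaussian model, each symbol of
\[
Y_i-h_{ii}Q^{-p_i(t)}S_i(t)-Q^{q_i(u)}V_i(u)
\]
is the noise plus a term of modulus at most $2Q^{\delta_i}$. The Gaussian maximum entropy bound gives
\[
h(\mathbf Y_i)\leq H(\mathbf S_i(t))+H(\mathbf V_i(u))+n\log Q\sum_m\delta_i^{[m]}+O(n).
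\]
Moreover,
\begin{align*}
h(\mathbf Y_i|W_i)&=h(\mathbf Z_i)+I(\mathbf I_i;\mathbf I_i+\mathbf Z_i)\\
&\geq h(\mathbf Z_i)+H(\lfloor\mathbf I_i\rfloor)-H\big(\lfloor\mathbf I_i\rfloor-\lfloor\mathbf I_i+\mathbf Z_i\rfloor\big)\geq H(\mathbf V_i(\infty))-O(n),
\end{align*}
and (\ref{eq:rate}) follows.

\paragraph{Averaging.} Take $t=1/(1-u)$, so that $\delta_i=\max\{\alpha_{ii},\rho_i(u)\}-p_i(1/(1-u))$. Multiply (\ref{eq:rate}) by $\mu_i$, sum over $i$, and integrate over $u\in(0,1)$. By Lemma \ref{lem:cover}(d) and (\ref{eq:Phi1}),
\begin{equation}\label{eq:avg}
\sum_i\mu_iI(W_i;\mathbf Y_i)\leq n\log Q\sum_m\Phi(\alpha^{[m]})+\int_0^1\Big[G\Big(\frac1{1-u}\Big)-\big(J(\infty)-J(u)\big)\Big]du+O(n).
\end{equation}
The jump $\Delta G_\lambda$ contributes to the integrand when $1/(1-u)>\lambda$, which is a set of measure $\min\{1,1/\lambda\}$. The jump $\Delta J_\lambda$ contributes when $u<\lambda$, which is a set of measure $\lambda\min\{1,1/\lambda\}$. The integral therefore equals
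\[
G(0^+)+\sum_{\lambda\in\Lambda}\min\{1,1/\lambda\}\,\big(\Delta G_\lambda-\lambda\,\Delta J_\lambda\big).
\]
By (P4) and Lemma \ref{lem:jump} this is at most $O(n)$, uniformly in $\mu$, because $(1+\lambda)\min\{1,1/\lambda\}\leq2$ and $|\Lambda|\leq4^K$. Apply Fano's inequality to (\ref{eq:avg}), divide by $n$, and let $n\to\infty$. The power constraint was used only in (P4), one sub-channel at a time. \qed

\subsection{Proof of Theorem \ref{thm:attain}}\label{sec:pfattain}

All weights equal one. We first assume that $\alpha$ is integral and work with integer symbols and the signed, noiseless channel
\begin{equation}\label{eq:signed}
y_i(\ell)=\sigma_{ii}x_i(\alpha_{ii}-\ell+1)+I_i(\ell),\qquad I_i(\ell)=\sum_{k\neq i}\sigma_{ik}x_k(\alpha_{ik}-\ell+1),\qquad\ell\geq1 .
\end{equation}
The scheme uses only additions and subtractions, so its reduction modulo $2$ is an ADT scheme. A symbol is \emph{fresh} if it is a new data symbol of its user. Unspecified symbols and strengths are zero, and unspecified signs are positive. By Theorem \ref{thm:outer}, it suffices to deliver at least $\sum_m\Phi(\alpha^{[m]})$ fresh symbols. As in \cite{CJ,NGJV}, the receivers will cancel interference by combining sub-channels.

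\subsubsection{Prices of the levels}

Fix an integral $1$-optimal cover $(p^*,q^*)$. For a user $i$ and a level $1\leq\ell\leq\alpha_{ii}$, let $b=\alpha_{ii}-\ell+1$ be the depth of the desired symbol at that level. Define, with $|\cdot|$ denoting length,
\[
a(i,\ell)=\big|\{u\in(0,1):q_i(u)\geq\ell\}\big|,\qquad
\bar a(i,\ell)=\big|\{v\in(0,1):p_i(1/v)\geq b\}\big| .
\]
By Lemma \ref{lem:cover}, both sets are initial intervals of $(0,1)$, and their lengths are multiples of $1/L$. Also $a>0$ if and only if $\ell\leq r_i$, and $\bar a>0$ if and only if $b\leq s_i$. By Lemma \ref{lem:cover}(b), $a<1$ implies $\ell>q_i^*$, and $\bar a<1$ implies $b>p_i^*$.

The integer $(\alpha_{ii}-\rho_i(u))^+$ counts the levels with $\ell>q_i(u)$ and $b>p_i(1/(1-u))$, that is, those with $a<u<1-\bar a$. So (\ref{eq:Phi2}) becomes
\begin{equation}\label{eq:price}
\Phi(\alpha)=w(\alpha)+\sum_{i,\ell}\big(1-a(i,\ell)-\bar a(i,\ell)\big)^+ .
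\end{equation}
Call a level, and the corresponding depth, \emph{selected} if $a+\bar a<1$. We will place a fresh symbol on every selected level. One helper sub-channel will reveal the interference that it suffers, at a cost of $a$ symbols per copy. Another will compensate for the interference that it causes, at a cost of $\bar a$.

The $L$ copies of $\alpha$ are placed on disjoint sets of users $(k,c)$, with $k\in[K]$ and $c\in[L]$. Each copy has its own symbols, from which we omit the index $c$. As in (\ref{eq:signed}), $x_k$ and $I_k$ denote the input and the interference on the copy of $\alpha$. Since $(p^*,q^*)$ is a cover, the symbols $x_j(b)$ with $b\leq p_j^*$ determine $I_k(\ell')$ for all $\ell'>q_k^*$.

\subsubsection{Helper sub-channels}

\begin{lemma}[Receiver helper]\label{lem:rx}
Let $0<a=a(i,\ell)<1$. There is a sub-channel $\hat\alpha$, on the users $(k,c)$ and some new users, that satisfies (\ref{eq:cond}) and carries at least $\Phi(\hat\alpha)-aL$ fresh symbols in such a way that the following hold. The new users decode their symbols. Each Receiver $(i,c)$ observes $I_i(\ell)$. Each Receiver $(k,c)$ can decode its fresh symbols once it knows $I_k$.
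\end{lemma}

\begin{proof}
Let $\cR=\{(i,c):c\in[L]\}$ and $\beta=p_i^*+r_i-\ell+1>p_i^*$. Introduce three sets of new users, with
\[
|\cA|=aL^2,\qquad|\cB|=L^2,\qquad|\cC|=(1-a)(L^2+L).
\]
These are positive integers, and $|\cC|<|\cB|$ because $a\geq1/L$. The strengths are
\[
\begin{array}{l|c}
\text{cross link}&\text{strength}\\\hline
(k,c)\to(j,c)&(\alpha_{jk}-q_j^*)^+\\
\cA\to\cB&1\\
\cB\cup\cR\to\cC&\beta
\end{array}
\qquad\qquad
\begin{array}{l|c}
\text{direct link}&\text{strength}\\\hline
(k,c)&p_k^*+r_k-q_k^*\\
\cA&1\\
\cB\cup\cC&\beta
\end{array}
\]
An arrow between sets stands for all links from the first set to the second. The link $(k,c)\to(j,c)$ has the sign $\sigma_{jk}$. Its strength is at most $p_k^*$ and at most $r_j-q_j^*$. We call the links inside one copy the \emph{truncated matrix}. The map
\begin{equation}\label{eq:bij}
(p,q)\mapsto(p,q+q^*)
\end{equation}
is a bijection from the covers of the truncated matrix onto the covers of $\alpha$ whose second component is at least $q^*$. It changes $c_t$ by a constant.

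\emph{Cover condition.} Users outside $\cB\cup\cR$ satisfy the inequality in (\ref{eq:geng}), and hence the one in (\ref{eq:cond}). To treat $\cB\cup\cR$, let $(\hat p(t),\hat q(t))$ be the optimal covers of $\hat\alpha$, and let $\hat\rho$ be the associated functions.

Suppose first that $a<u<1$. By Lemma \ref{lem:cover}(a), $\hat q(u)$ is constant on $\cB$. If it were positive, we could lower it by a small $\epsilon$ and raise $\hat p$ on $\cA$ by $\epsilon$, changing the cost by $\epsilon(|\cA|-u|\cB|)<0$. So $\hat q(u)=0$ on $\cB$. Likewise $\hat p(u)$ is constant on $\cB$, and it is zero because $u|\cC|<|\cB|$. Hence $\hat q(u)=\beta$ on $\cC$, and the links from $\cR$ to $\cC$ are covered whatever $\hat p$ is. The restriction to each copy must then be $u$-optimal for the truncated matrix. Since $q(u)\geq q^*$, the bijection (\ref{eq:bij}) gives $\hat q(u)=q_i(u)-q_i^*\leq\ell-1-q_i^*$ on $\cR$. As $\hat p(t)\leq\beta$ on $\cB\cup\cR$ for every $t$, we obtain
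\[
\hat\rho(u)\leq\beta\ \text{ on }\cB,\qquad\hat\rho(u)\leq\ell-1-q_i^*+\beta=p_i^*+r_i-q_i^*\ \text{ on }\cR .
\]

Suppose next that $0<u<a$, and put $t=1/(1-u)$, so that $t|\cC|<|\cB\cup\cR|$. Assume that $\hat p(t)>p_i^*$ at some user of $\cB\cup\cR$. By Lemma \ref{lem:cover}(a), this value is $\beta-\min_{j\in\cC}\hat q_j(t)$, and all of $\cB\cup\cR$ share it. Lowering it by a small $\epsilon$ and raising $\hat q$ on $\cC$ by $\epsilon$ gives a cheaper cover, which is a contradiction. So $\hat p(t)\leq p_i^*$ on $\cB\cup\cR$, and
\[
\hat\rho(u)\leq1+p_i^*\leq\beta\ \text{ on }\cB,\qquad\hat\rho(u)\leq r_i-q_i^*+p_i^*\ \text{ on }\cR .
\]
This proves (\ref{eq:cond}).

\emph{Value.} By (\ref{eq:bij}), every cover of the truncated matrix has $c_1\geq\sum_kp_k^*$. The transmitters of $\cA$ can be matched to distinct receivers of $\cB$, and the receivers of $\cC$ to distinct transmitters of $\cB$. These constraints involve disjoint variables, so $w(\hat\alpha)\geq L\sum_kp_k^*+|\cA|+\beta|\cC|$. Subtracting this from the sum of the direct strengths gives
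\begin{equation}\label{eq:helpval}
\Phi(\hat\alpha)\leq L\sum_k(r_k-q_k^*)+\beta|\cB| .
\end{equation}

\emph{Scheme.} Transmitter $(k,c)$ repeats $x_k(1),\dots,x_k(p_k^*)$ on its first $p_k^*$ depths and sends fresh symbols on the next $r_k-q_k^*$, except that the users of $\cR$ send zero at depth $\beta$. The users of $\cA$ send a fresh symbol at depth $1$, those of $\cB$ at depths $1,\dots,\beta-1$, and those of $\cC$ at depth $\beta$.

The receivers of $\cA$ see no interference, and those of $\cB$ see it only at level $1$, which they do not use. Level $1$ at the receivers of $\cC$ is clean, because $\cB\cup\cR$ is silent at depth $\beta$. At Receiver $(k,c)$, the interference on level $\ell'-q_k^*\geq1$ is exactly $I_k(\ell')$. For the users of $\cR$, the empty depth $\beta$ arrives on level $\ell-q_i^*$, which therefore shows $I_i(\ell)$. Finally, the number of fresh symbols is the right side of (\ref{eq:helpval}) plus $|\cA|+|\cC|-|\cB|-L=-aL$.
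\end{proof}

\begin{lemma}[Transmitter helper]\label{lem:tx}
Let $0<\bar a=\bar a(i,\ell)<1$ and $b=\alpha_{ii}-\ell+1$. There is a sub-channel $\check\alpha$, on the users $(k,c)$ and some new users, that satisfies (\ref{eq:cond}) and carries at least $\Phi(\check\alpha)-\bar aL$ fresh symbols in such a way that the following hold. Transmitter $(k,c)$ sends symbols $e_k(b')$ for $p_k^*<b'\leq s_k$. All of them are fresh except $e_i(b)$, which may be arbitrary. Every receiver decodes its fresh symbols. Receiver $(k,c)$ also learns
\[
E_k(\ell')=\sum_{j\neq k}\sigma_{kj}e_j(\alpha_{kj}-\ell'+1)\qquad\text{for all }\ell'\geq1,
\]
where $e_j(b')=0$ for $b'\leq p_j^*$.
\end{lemma}

\begin{proof}
For the transposed matrix $\alpha^T$, with the cover $(q^*,p^*)$, the quantity $a(i,b)$ equals $\bar a$. Build the receiver helper for these data, and let $\check\alpha$ be its transpose. Then $\check\alpha$ satisfies (\ref{eq:cond}), and (\ref{eq:helpval}) gives
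\[
\Phi(\check\alpha)\leq L\sum_k(s_k-p_k^*)+\beta|\cB|,\qquad\text{where now }\beta=q_i^*+s_i-b+1 .
\]
The link $(j,c)\to(k,c)$ has strength $(\alpha_{kj}-p_j^*)^+\leq q_k^*$ and sign $\sigma_{kj}$. The direct link of $(k,c)$ has strength $q_k^*+s_k-p_k^*$. The other cross links are $\cB\to\cA$, of strength $1$, and $\cC\to\cB\cup\cR$, of strength $\beta$.

Transmitter $(k,c)$ sends $e_k(b')$ at depth $b'-p_k^*$. The users of $\cA$ and $\cC$ send a fresh symbol at depth $1$, and those of $\cB$ at depths $2,\dots,\beta$. Then $\cA$ and $\cC$ see no interference. The symbols of $\cC$ reach only level $\beta$ of $\cB\cup\cR$. That level is unused at $\cB$ and holds $e_i(b)$ at $\cR$. At Receiver $(k,c)$, the symbol $e_k(b')$ arrives on level $q_k^*+s_k-b'+1>q_k^*$, above the interference from its own copy. Each level $\ell'\leq q_k^*$ shows $E_k(\ell')$, and $E_k(\ell')=0$ for $\ell'>q_k^*$. The number of fresh symbols is the displayed bound plus $|\cA|+|\cC|-|\cB|-L=-\bar aL$.
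\end{proof}

\subsubsection{The joint scheme}

The network consists of the $L$ copies of $\alpha$ and of the following sub-channels, all of which satisfy (\ref{eq:cond}).
\begin{itemize}
\item For each copy, a \emph{twin} on the same users, with the same cross links and signs and with direct strengths $r_k+s_k$. It satisfies (\ref{eq:geng}), so its cover bound is $\sum_k(r_k+s_k)-w(\alpha)$.
\item For each selected $(i,\ell)$, a receiver helper if $a>0$ and a transmitter helper if $\bar a>0$. Each helper serves all $L$ copies and has its own new users.
\end{itemize}

On the twin, Transmitter $(k,c)$ sends fresh symbols $x_k'(1),\dots,x_k'(r_k+s_k)$. On the copy of $\alpha$, the symbol $x_k(b)$ is fresh if the depth $b$ is selected. Index the transmitter helpers by $g$. We impose
\begin{equation}\label{eq:parity}
x_k(b)+\sum_ge_k^g(b)=x_k'(b),\qquad1\leq b\leq s_k .
\end{equation}
Exactly one symbol in each of these equations has not been assigned yet, and the equation defines it. That symbol is $x_k(b)$ if $b$ is not selected. If $b$ is selected, it is the arbitrary symbol of the transmitter helper that belongs to this user and depth. All remaining $x_k(b)$ are zero. Receiver $(k,c)$ decodes in three steps.
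\begin{enumerate}
\item It reads $x_k'(1),\dots,x_k'(s_k)$ from the twin, where they arrive above the interference. From the transmitter helpers it reads its fresh symbols and all the $E_k^g$. By (\ref{eq:parity}), it now knows $x_k(b)$ at every depth that is not selected.
\item It goes through the levels of its copy of $\alpha$. On a level $\ell$ that is not selected, it subtracts its own known symbol and obtains $I_k(\ell)$. On a selected level, $I_k(\ell)$ is zero if $\ell>r_k$ and is supplied by a receiver helper otherwise, so it obtains the fresh symbol.
\item It now knows all of $I_k$, and decodes its fresh symbols on the receiver helpers. By (\ref{eq:parity}), the interference on the twin is $I_k+\sum_gE_k^g$. It subtracts this and decodes the rest of the twin.
\end{enumerate}

Each twin carries $w(\alpha)$ more fresh symbols than its cover bound. Each copy of $\alpha$ carries one per selected level, and each helper falls short of its cover bound by at most $aL$ or $\bar aL$. By (\ref{eq:price}), the total is at least
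\[
\sum_{\text{twins and helpers}}\Phi\ +\ L\Big[w(\alpha)+\sum_{(i,\ell)\text{ selected}}\big(1-a(i,\ell)-\bar a(i,\ell)\big)\Big]=\sum_m\Phi(\alpha^{[m]}).
\]
The twins and helpers are tight, so separate TIN achieves $L(\Phi(\alpha)-T(\alpha))$ less than this. The ADT statement follows.

\subsubsection{The Gaussian model}

We use a digit expansion, as in \cite{CJS}. Choose a positive integer $N$ such that $N\alpha$ is integral, build the network for $N\alpha$, and divide all its strengths by $N$. Scaling preserves (\ref{eq:cond}) and divides $T$ and $\Phi$ by $N$. Let $\theta=Q^{1/N}\geq2$, which need not be an integer, and let $M$ be the number of sub-channels.

Draw the fresh symbols independently and uniformly from $\{0,1,\dots,\lfloor\theta/\kappa\rfloor\}$. On each sub-channel, transmit the finite sum $X=\sum_bx(b)\theta^{-b}$. The output is
\[
Y=\sum_{\ell\in\mathbb Z}y(\ell)\theta^{\ell-1}+Z,
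\]
where $y(\ell)$ is given by the formula (\ref{eq:signed}) for the integral network, now for all $\ell\in\mathbb Z$. Every $x(b)$ and $y(\ell)$ is a fixed integer combination of fresh symbols. For a large constant $\kappa$, all of them have modulus at most $\theta/(8M)$. Then the power constraint holds, and the terms with $\ell\leq0$ add up to at most $1/4$ in modulus.

Let $\bar Y=\sum_{\ell\geq1}y(\ell)\theta^{\ell-1}$. If the highest level at which two digit strings differ is $\ell\geq1$, their values of $\bar Y$ differ by at least $\theta^{\ell-1}-\frac\theta4\cdot2\theta^{\ell-2}\geq\frac12$. So $\lfloor2\bar Y\rfloor$ determines the digits, and
\[
H\big((y(\ell))_{\ell\geq1}\,\big|\,Y\big)\leq H\big(\lfloor2\bar Y\rfloor-\lfloor2Y\rfloor\big)=O(1).
\]
The digits at a receiver determine its fresh symbols. Hence, for a user with $d$ fresh symbols, the mutual information between these symbols and its outputs is at least $d\log\theta-O(1)$. Independent random codebooks over the fresh symbols achieve these rates simultaneously. Since $\log\theta=\frac1N\log Q$, the sum-GDoF is at least $\sum_m\Phi(\alpha^{[m]})$, and Theorem \ref{thm:outer} gives equality. \qed

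\section{Discussions}

The cover bound limits what a sub-channel can contribute to a parallel network, and this can exceed what the sub-channel supports alone. Separate TIN is sum-GDoF optimal whenever TIN collects the whole bound on every sub-channel. The cover condition guarantees this in a regime that, for $K\geq3$, is strictly larger than that of \cite{SJ}.

The maximality in Corollary \ref{cor:max} concerns conditions imposed on each sub-channel separately, for rational strengths and with additional users allowed. It does not say that tightness is necessary for a particular network, or for a fixed $K$. Nor does it exclude other maximal classes that omit some matrices satisfying (\ref{eq:cond}). Also, (\ref{eq:cond}) with unit weights is a statement about the sum rate, and we do not claim that it makes TIN optimal for the entire GDoF region. We leave open the best condition for a fixed number of users, and the best value of the gap, which we have not tried to optimize.

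\end{document}
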